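\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\xb}{\bar x}
\newcommand{\rT}{\sqrt T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Quasi-Polynomial Approximation Scheme for Delay in Generic Multi-Mode Offloading Networks under Heavy Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mode assignment and preemptive scheduling in offloading networks with Poisson arrivals, exponential service times, and any number of stages and service modes. Suppose that the network has $n$ operations and that its rates lie within a factor $\Delta$ of each other. We give a randomized algorithm that finds a policy whose mean delay is at most $1+\delta$ times the optimum. It solves $O(n)$ small linear programs and uses $\exp(O(\delta^{-1}\log^2(n\Delta/\delta)))$ further arithmetic operations. Two conditions are needed: the load must be close to capacity, and the arrival rates must nearly determine the mix of service rates used at each bottleneck. Both hold sufficiently near capacity for every topology and almost all service rates. If routes are fixed, or if each server has a single rate, an inverse-polynomial distance from capacity suffices. Resource pooling is not assumed. The proof shows that near-optimal decisions can be taken to be polynomials of logarithmic degree in the past noise.
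\end{abstract}

\section{Introduction}
\subsection{Motivation}
A job in an offloading system may pass through a device, a wireless link, an edge server and a cloud. Its \emph{service mode} specifies how much work is done at each of them. Jeff and Modiano~\cite{JM} studied delay-optimal mode assignment with two stages and two modes. They proved that the optimal policy is cloud-first and, subject to a monotonicity conjecture, switch-type. They proposed general multi-stage, multi-mode systems as the next step.

An exact description of the optimal policy is unlikely in that generality. Such systems include the scheduling problem for multiclass queueing networks, and their dynamic programs have one dimension per queue. The usual simplification is to consider heavy load, where delay matters most. This leads to a Brownian control problem with one dimension per independent bottleneck. Solving it on a grid still takes exponential time.

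We ask whether this exponential cost is necessary when a small relative error is allowed. For almost all networks under heavy load, it is not.

\subsection{Contributions}
We consider Markovian networks with preemptive servers, $n$ operations and rate ratio $\Delta$. Let $1-\varepsilon$ be the load. A second parameter $\omega$, computable by linear programming, measures the controller's freedom to change the mix of service rates at a bottleneck.

Theorem~\ref{th:main} gives a $(1+\delta)$-optimal policy whenever $\varepsilon+\omega\le(\delta/(n\Delta))^c$, for an absolute constant $c$. For fixed $\delta$ the running time is quasi-polynomial in $n$ and $\Delta$. The guarantee concerns the long-run average delay of the queueing network itself, compared with all non-anticipating policies. There is no restriction on the number of bottlenecks or on the length of the routes.

Proposition~\ref{pro:scope} shows that $\omega=0$ for fixed routes and for single-rate servers. It also shows that $\omega\to0$ as $\varepsilon\to0$ for every topology and almost all service rates.

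The algorithm rests on a structural result, Theorem~\ref{th:poly}. Under the same conditions, the effort given to each operation can be planned by a polynomial of degree $O(\delta^{-1}\log(n\Delta/\delta))$ in the past noise. Our exponents are large, so the result concerns complexity and is not a practical algorithm.

\subsection{Related work}
Exact structural results are confined to small systems. Examples are~\cite{JM}, its static counterpart~\cite{JM2}, the two-server threshold theorem~\cite{LK}, and its extension to one fast and two identical slow servers~\cite{Wang}. For large networks, backpressure maximizes throughput~\cite{TE}, and the achievable region method gives lower bounds on delay~\cite{BPT}. Exact control of closed multiclass networks is EXP-complete~\cite{PT}.

In heavy traffic, explicit asymptotically optimal policies are known under complete resource pooling, which makes the workload one-dimensional~\cite{AK,DL,Xie}. Without pooling, Budhiraja and Ghosh~\cite{BG} prove convergence of discounted value functions to the Brownian value, but do not give an efficient algorithm. Ata, Guang, Harrison and Si~\cite{AGHS} solve Brownian problems numerically in up to at least fifty dimensions and support near-optimality by experiments. We know of no earlier approximation scheme for networks of arbitrary size and topology.

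Several of our tools are borrowed. Discrete review with safety stocks comes from Harrison~\cite{BIG} and Maglaras~\cite{Mag}. Dummy jobs are a standard coupling device, also used in~\cite{JM}. Polynomial decision rules were proposed for multistage optimization in~\cite{BK,BIP}. Smoothing a function and truncating its Hermite expansion is standard in learning theory~\cite{KOS,OD}. The new step is to apply this smoothing to an optimal queueing policy. It preserves causality and flow conservation, and after a change of time scale it costs only a factor $1+O(\delta)$.

\medskip\noindent\textbf{Paper Structure.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} proves the main result. Section~\ref{sec:scope} identifies networks to which it applies, and Section~\ref{sec:conclusion} lists open questions. Supporting proofs are in the appendices.

\section{System Model}\label{sec:model}
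\subsection{Operational Regime}
A network has job \emph{classes} $b$, \emph{servers} $i$, and $n$ \emph{operations} $a$. Jobs of class $b$ arrive as a Poisson process of rate $\lambda_b\ge0$. Operation $a$ is performed by one specified server on a job of one specified class. It takes an exponential time with rate $\mu_a$ and mean $m_a=1/\mu_a$. The job then joins a specified next class or leaves. All arrival processes and service times are independent.

The operations form an acyclic directed graph on the classes and the exit. A \emph{mode} is a path from a class with $\lambda_b>0$ to the exit. It may visit a server many times. Every class, operation and server is used by some mode, so there are at most $n$ classes and $n$ servers. We choose the time unit so that all $\mu_a$ and all nonzero $\lambda_b$ lie in $[1/\Delta,1]$.

\begin{remark}
The system of~\cite{JM} has two classes: new jobs and locally processed jobs. Full offloading is a mode with one operation, and mixed service is a mode with two. Unlike~\cite{JM}, we also optimize the scheduling at each server.
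\end{remark}

\subsection{State and admissible controls}
Let $Q_b(t)$ be the number of class-$b$ jobs, including those in service. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

A policy assigns jobs to operations, and an assignment cannot be revoked. It also divides the effort of each server among the operations that have an assigned job, and it may idle. An operation receiving a fraction $u_a$ of the effort completes jobs at rate $\mu_au_a$. Policies may be randomized and history dependent, but do not know future arrivals or service times. Starting from the empty network, set
\[
J(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\E_\pi|Q(s)|\,ds,\qquad J^*=\inf_\pi J(\pi).
\]
By Little's law, $J(\pi)/|\lambda|$ is the mean delay.

\subsection{Static Flows}
Give each server an additional \emph{idle operation}. It involves no job, its rate is the largest rate at that server, and it receives all unused effort. Its completions can be simulated by the controller. From now on $a$ ranges over all operations, of which there are at most $2n$.

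Define a matrix $B$ with one row per class and per server. In a class row, $B_{ba}$ is $1$ if $a$ consumes a class-$b$ job, $-1$ if it produces one, and $0$ otherwise. In a server row, $B_{ia}=m_a$ if $i$ performs $a$, and $B_{ia}=0$ otherwise. Put $\nu_b=\lambda_b$ and $\nu_i=1$. Vectors indexed by classes are padded with zeros in the server rows when necessary. The set of \emph{static flows} is
\[
\X=\{x\ge0: Bx=\nu\}.
\]
Let $\varepsilon$ be the largest number such that some static flow leaves every server idle at least a fraction $\varepsilon$ of the time. The \emph{load} is $1-\varepsilon$, and we assume $\varepsilon>0$.

A \emph{group} $g$ consists of all operations with a given server and a given rate. Write $m_g$ for their common mean and $x_g=\sum_{a\in g}x_a$.

\begin{definition}[Ambiguity]
Let $s_i$ be the maximum of $|x_g-x'_g|$ over $x,x'\in\X$ and groups $g$ at server $i$. Let $z_i$ be the maximum over $\X$ of the flow of the idle operation of $i$. The \emph{ambiguity} of the network is
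\[
\omega=\max_i\ \min\{s_i,\ \varepsilon/z_i\}.
\]
\end{definition}

Thus $\omega$ is small when each server either has a nearly determined mix of rates or is not a bottleneck.

\section{Analysis}\label{sec:analysis}
\subsection{Coupling Framework}\label{sec:coupling}
In the proofs we may take $\delta\le1/10$, with $1/\delta$ and $\Delta$ integers. Let $C_0\ge100$ be a sufficiently large absolute integer, and set
\begin{gather*}
\Lambda=C_0n\Delta/\delta,\qquad \gamma=1-\delta,\\
H=\Lambda^{72},\qquad \rT=\lceil 1/(\varepsilon\Lambda^4)\rceil .
\end{gather*}
Our policy reviews the system every $T$ time units and plans for $H$ periods at a time. Note that $H$ does not depend on the load. The lemmas and Theorems~\ref{th:poly}--\ref{th:run} assume
\begin{equation}\label{eq:heavy}
\varepsilon+\omega\le H^{-20}.
\end{equation}
For each operation $a$, choose a static flow that maximizes $x_a$. Let $\xb$ be the average of these flows.

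\begin{lemma}\label{lem:static}
(a) $B$ has an explicit right inverse $P$ with entries of absolute value at most $\Lambda$. Its column for server $i$ has a single nonzero entry, at the idle operation of $i$, and this entry lies in $(0,1]$.

(b) $\xb_a\ge\varepsilon/\Lambda^4$ for all $a$, and $x\le2n\xb$ for all $x\in\X$.

(c) $1/(\varepsilon\Lambda^2)\le J^*\le n/\varepsilon$. The upper bound is achieved at every load by a static policy.
\end{lemma}
\begin{proof}See Appendix~\ref{app:static}.\end{proof}

Writing $j^*=J^*/\rT$, we obtain
\begin{equation}\label{eq:scales}
\xb_a\rT\ge\Lambda^{-8},\qquad \Lambda^2/2\le j^*\le\Lambda^5 .
\end{equation}

\begin{lemma}\label{lem:near}
Let $T'\in[T/2,T]$, $X\ge0$ and $R=|BX-\nu T'|/\rT$. For every operation $a$ and every group $g$ at a server $i$,
\begin{align*}
|X_a-\xb_aT'|&\le\Lambda^{11}(1+R)\,\xb_aT,\\
|X_g-\xb_gT'|&\le\Lambda^{11}(1+R)(s_i+\varepsilon)T .
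\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:near}.\end{proof}

Consider one period of length $T'\in[T/2,T]$. Let $A_b$ count arrivals and $N_a$ count completions in it. Let $I_a=\int\mu_au_a\,dt$ be the cumulative intensity of $a$. Define
\begin{gather*}
M=N-I,\quad W_b=A_b-\lambda_bT',\quad W_i=(BM)_i,\\
S=W-BM .
\end{gather*}
The change $\nabla Q$ of the queues over the period satisfies
\begin{equation}\label{eq:balance}
\nabla Q=\nu T'+W-BN=\nu T'-BI+S .
\end{equation}
Here $S$ is the martingale part of $\nabla Q$. All three expressions vanish in the server rows.

We generate each period from fresh independent unit-rate Poisson processes $\Pi_g$, one per group. The process $\Pi_g$ is run at the total intensity of its group, so $N_g=\Pi_g(I_g)$. Each of its points is attributed to an operation at random, in proportion to the current efforts.

The counts $A_b$ and $\Pi_g(\xb_gT')$ are independent Poisson variables whose laws do not depend on the policy. The controller can obtain $\Pi_g(\xb_gT')$ by simulating the unused part of $\Pi_g$ if needed. For each such count $K$, with distribution function $\Psi$, set
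\[
\zeta=\Phi^{-1}\big((1-\theta)\Psi(K-1)+\theta\Psi(K)\big),
\]
where $\Phi$ is the standard normal distribution function and $\theta$ is a fresh uniform variable on $[0,1]$. This gives a standard normal vector $\zeta=(\zeta_b,\zeta_g)$ that is independent of all earlier periods. Define
\begin{gather*}
(G\zeta)_b=\sqrt{\lambda_b}\,\zeta_b,\qquad (G\zeta)_i=\sum_{g\text{ at }i}m_g\sqrt{\xb_g}\,\zeta_g,\\
e=P\big(W-\sqrt{T'}\,G\zeta\big).
\end{gather*}
The flow $e$ makes up the difference between the true noise and its Gaussian version.

\begin{lemma}\label{lem:noise}
If $\E|BI-\nu T'|\le H^2\rT$, then $\|e_a\|_2\le H^{-8}\xb_aT$ for all $a$. The same holds conditionally on the history before the period.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

\subsection{Main Result}
We count arithmetic operations on real numbers. Square roots, random samples, and evaluations of $\Psi$ and $\Phi^{-1}$ have unit cost.

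\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Let $0<\delta\le1/2$, and let the network satisfy
\[
\varepsilon+\omega\le\big(\delta/(n\Delta)\big)^c .
\]
Then a randomized algorithm outputs, with probability at least $1-\delta$, a policy $\pi$ with
\[
J(\pi)\le(1+\delta)J^* .
\]
The algorithm solves $O(n)$ linear programs with $O(n)$ variables and constraints. It then uses
\[
\exp\big(O(\delta^{-1}\log^2(n\Delta/\delta))\big)
\]
arithmetic operations. The same bound holds for each decision of $\pi$.
\end{theorem}
\begin{proof}
The linear programs give $\varepsilon$ and $\xb$. The rest follows from three theorems proved below. Theorem~\ref{th:poly} shows that a good polynomial plan exists. Theorem~\ref{th:alg} finds one with value $F\le\gamma^{-3}j^*+3$. Theorem~\ref{th:run} turns it into a policy. By~\eqref{eq:scales}, $F\le\Lambda^6$ and $2n\Lambda+4\le\delta j^*$, so
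\[
J(\pi)\le\frac{\gamma^{-3}+\delta}{1-3\delta}\,J^*=(1+O(\delta))J^* .
\]
Finally, divide $\delta$ by a suitable constant, and take $c$ large enough to imply~\eqref{eq:heavy}.
\end{proof}

The intuition is as follows. Show the optimal policy a slightly blurred copy of the noise, and average its decisions over the blur. The averaged decisions are still causal, and the averaged queues are still nonnegative. They are also very smooth functions of the noise, and hence close to polynomials of low degree.

The averaged policy responds to only a fraction $\gamma$ of the true noise. Amplifying its response by $1/\gamma$ restores flow conservation, but asks for slightly more spare capacity than is available. We recover that capacity by lengthening the periods, because spare capacity grows like $T$ while noise grows like $\rT$. Each step changes the queues by a factor $1+O(\delta)$.

\subsection{Polynomial Plans}
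Let $\zeta^1,\dots,\zeta^{H-1}$ be independent standard normal vectors indexed by classes and groups. Put $\zeta^0=0$ and $q^0=0$.

\begin{definition}[Plan]
A \emph{plan} is a sequence $(q^k,y^k)_{k=1}^H$, with $q^k$ indexed by classes and $y^k$ by operations, such that $(q^k,y^k)$ is a square-integrable function of $\zeta^1,\dots,\zeta^{k-1}$ and
\begin{equation}\label{eq:plan}
q^k-q^{k-1}+By^k=G\zeta^{k-1}.
\end{equation}
Its \emph{coordinates} are the variables $q^k_b$ and $\tilde y^k_a=y^k_a/(\xb_a\rT)$. It has \emph{degree} $D$ if these are polynomials of total degree at most $D$.
\end{definition}

The planned queues are $\rT q^k$, and the planned completions in period $k$ are $\xb T+\rT y^k$. Inequality constraints are imposed through the penalty
\begin{align*}
\varphi={}&\sum_{k,a}(-\tilde y^k_a-\gamma)^++\sum_{k,b}(-q^k_b)^+\\
&+\Big(\sum_k|q^k|-2\Lambda H^{3/2}\Big)^+ .
\end{align*}
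The \emph{value} of a plan is $F=\E f$, where
\[
f=\frac1H\sum_k|q^k|+H^5\varphi .
\]
There are at most $3nH$ coordinates. The function $f$ is convex in them and is $3H^5$-Lipschitz in each one.

The next lemma records what an optimal queueing policy achieves with periods of length $\gamma^4T$, after amplification by $1/\gamma$.

\begin{lemma}\label{lem:bench}
On a probability space carrying $\zeta^1,\dots,\zeta^{H-1}$ there are random vectors $(q^k,y^k)_{k=1}^H$ such that:

(a) $(\zeta^k,\dots,\zeta^{H-1})$ is independent of $(q^k,y^k,\zeta^1,\dots,\zeta^{k-1})$;

(b) $q^k-q^{k-1}+By^k=\gamma^{-1}G\zeta^{k-1}$;

(c) every coordinate has $L^2$ norm at most $H^2$;

(d) $\E f\le\gamma^{-3}j^*+1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:bench}.\end{proof}

\begin{theorem}[Polynomial Structure]\label{th:poly}
Let $D=\lceil9\delta^{-1}\ln H\rceil$. There is a plan of degree $D$ with $F\le\gamma^{-3}j^*+2$ whose coordinates have $L^2$ norm at most $H^2$.
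\end{theorem}
\begin{proof}
We apply three linear operators to the variables of Lemma~\ref{lem:bench}.

First, take conditional expectations given $\zeta=(\zeta^1,\dots,\zeta^{H-1})$. By (a), the new $(q^k,y^k)$ depends only on $\zeta^1,\dots,\zeta^{k-1}$. Identity (b) is unchanged. Bounds (c) and (d) persist by Jensen's inequality.

Second, apply the Ornstein--Uhlenbeck operator
\[
(O_\gamma h)(\zeta)=\E\big[h(\gamma\zeta+\sqrt{1-\gamma^2}\,\zeta')\mid\zeta\big],
\]
where $\zeta'$ is an independent copy of $\zeta$. It introduces no dependence on new variables. It maps $\gamma^{-1}G\zeta^{k-1}$ to $G\zeta^{k-1}$, so (b) becomes~\eqref{eq:plan} and we have a plan. The argument of $h$ is again standard normal, so Jensen's inequality preserves (c) and (d).

Third, delete all Hermite components of degree greater than $D$. This also introduces no new variables. It preserves~\eqref{eq:plan} exactly, because the right side has degree one. The operator $O_\gamma$ multiplies the Hermite component of degree $d$ by $\gamma^d$ \cite[Ch.~11]{OD}. Hence the deletion changes each coordinate by at most $\gamma^DH^2$ in $L^2$, and does not increase its norm. The value changes by at most
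\[
3H^5\cdot3nH\cdot\gamma^DH^2\le H^9\exp(-\delta D)\le1 .\qedhere
\]
\end{proof}

\begin{theorem}[Computation]\label{th:alg}
A plan of degree $D$ with $F\le\gamma^{-3}j^*+3$ can be found with probability at least $1-\delta$ in $\exp(O(\delta^{-1}\log^2\Lambda))$ arithmetic operations.
\end{theorem}
\begin{proof}
There are $m\le(2nH+1)^D$ orthonormal Hermite polynomials of degree at most $D$. Describe a plan by the coefficients of its coordinates in this basis. Causality and~\eqref{eq:plan} are linear equations in the coefficients. Let $\mathcal K$ be their solution set intersected with the Euclidean ball of radius $H^3$. It contains the plan of Theorem~\ref{th:poly}. Projection onto $\mathcal K$ is an affine projection followed by a radial one, and takes $(Hm)^{O(1)}$ operations.

The value $F$ is convex in the coefficients. One sample of $\zeta$ gives an unbiased subgradient, with second moment at most $(3H^5)^2\cdot3nH\cdot m\le H^{12}m$. After $K$ steps, projected stochastic subgradient descent with averaging has expected error at most the diameter times the root of this second moment, divided by $\sqrt K$~\cite{NJLS}. This is at most $2H^9\sqrt{m/K}$, which is at most $\delta$ for $K=H^{19}m$. Markov's inequality completes the proof.
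\end{proof}

\subsection{Executing a Plan}\label{sec:policy}
A polynomial plan occasionally asks for something infeasible, and it covers only $H$ periods. The policy therefore runs in \emph{frames}, each with a fresh copy of the plan.

At the start of a frame, all jobs present are declared \emph{backlog}. The controller adds $\Lambda\rT$ dummy jobs to each class. Their service times are simulated, and from then on they are treated and counted as real jobs. This can only overstate the cost. One job is kept assigned to each non-idle operation.

Let $v=\Lambda^{-10}$. In period $k$ the backlog vector is reduced, linearly in time, by a vector $d^k$ proportional to it. The size $|d^k|$ is $v\rT$ or the remaining backlog, whichever is smaller. Operation $a$ receives the constant effort $m_aI^k_a/T$, where
\begin{equation}\label{eq:policy}
I^k=\xb T+\rT y^k-M^{k-1}+e^{k-1}+Pd^k .
\end{equation}
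The vectors $M^k,e^k,S^k,\zeta^k$ are those of Section~\ref{sec:coupling} for period $k$, and are zero for $k=0$.

The frame ends with an \emph{alarm} in any of the following cases:
\begin{enumerate}
\item before period $k$, if some $\tilde y^k_a<-\gamma-1/\Lambda$, or some $q^k_b<-1$, or $\sum_{j\le k}|q^j|>3\Lambda H^{3/2}$;
\item during period $k$, as soon as the running value of some $S^k_b$ exceeds $\Lambda\rT/4$ in absolute value;
\item after period $k$, if some $|M^k_a|$ or $|e^k_a|$ exceeds $\xb_aT/\Lambda$.
\end{enumerate}
Otherwise it ends after the first period $k$ for which
\begin{equation}\label{eq:stop}
\begin{aligned}
&k>(1-2\delta)H\text{ and }|q^k|\le H^{1/3},\quad\text{or}\\
&k>(1-\delta)H\text{ and }|q^k|\le\Lambda^2\sqrt H .
\end{aligned}
\end{equation}
The two thresholds keep the second moment of the leftover queue small. That moment governs the cost of clearing the backlog.

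\begin{theorem}[Execution]\label{th:run}
For any plan with $F\le\Lambda^6$, this policy is admissible and
\[
J(\pi)\le\frac{\rT\,(F+2n\Lambda+1)}{1-3\delta}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:run}.\end{proof}

\section{Networks Covered}\label{sec:scope}
\begin{proposition}\label{pro:scope}
(a) If each class has a single operation, or if each server has a single rate, then $\omega=0$.

(b) Fix the graph of operations, their servers, and the ratios of the arrival rates. For Lebesgue-almost every vector of mean service times, $\omega\to0$ as the arrival rates are scaled up to capacity.
\end{proposition}
\begin{proof}See Appendix~\ref{app:scope}.\end{proof}

The first case of (a) is the scheduling problem for open multiclass networks with fixed routes, including re-entrant lines. The second is joint routing and scheduling over heterogeneous single-rate servers or links.

\begin{corollary}
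Let $0<\delta\le1/2$. With the running time and success probability of Theorem~\ref{th:main}, one obtains the following.

(a) For the networks of Proposition~\ref{pro:scope}(a), at every load below one, a policy with $J(\pi)\le(1+\delta)J^*+(n\Delta/\delta)^{c+1}$.

(b) For the networks of Proposition~\ref{pro:scope}(b), a policy with $J(\pi)\le(1+\delta)J^*$ at all loads above a threshold less than one. The threshold depends on the network and on $\delta$.
\end{corollary}
\begin{proof}
For (a), use Theorem~\ref{th:main} if $\varepsilon\le(\delta/(n\Delta))^c$, and the static policy of Lemma~\ref{lem:static}(c) otherwise. Part (b) follows directly from Theorem~\ref{th:main}.
\end{proof}

The two-mode system of~\cite{JM} has a unique static flow at capacity, so it also satisfies $\omega\to0$. Some natural systems do lie in the exceptional set. If three modes split exactly the same total work between two servers, many mixes may achieve capacity. The controller can then choose the variance of the noise, and Lemma~\ref{lem:noise} does not apply.

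\section{Conclusion}\label{sec:conclusion}
For Markovian offloading networks with heavy load and small ambiguity, the minimum mean delay can be achieved within a factor $1+\delta$ in time quasi-polynomial in $n$ and $\Delta$. This holds for any number of stages, modes and bottlenecks. The structure that makes it possible is a polynomial response of logarithmic degree to the past noise.

We do not know whether polynomial time suffices for fixed $\delta$, or whether the condition on $\omega$ can be removed. It would also be useful to find practical values for the degree and the review period.

\begin{thebibliography}{99}
\bibitem{JM} D. Jeff and E. Modiano, ``Optimal service mode assignment in a simple computation offloading system: Extended version,'' arXiv:2509.18356, 2025.
\bibitem{JM2} D. Jeff and E. Modiano, ``Delay optimization in a simple offloading system: Extended version,'' arXiv:2512.13810, 2025.
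\bibitem{LK} W. Lin and P. R. Kumar, ``Optimal control of a queueing system with two heterogeneous servers,'' \emph{IEEE Trans. Autom. Control}, vol. 29, 1984.
\bibitem{Wang} W. Wang, T. Ameen, Y. Chen, Y. Hong, J. Nichols, and M. Zurek, ``Optimality of a threshold policy for a queueing system with one fast server and two identical slow servers,'' arXiv:2607.22580, 2026.
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{BPT} D. Bertsimas, I. Paschalidis, and J. Tsitsiklis, ``Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance,'' \emph{Ann. Appl. Probab.}, vol. 4, 1994.
\bibitem{PT} C. Papadimitriou and J. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol. 24, 1999.
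\bibitem{AK} B. Ata and S. Kumar, ``Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.
\bibitem{DL} J. G. Dai and W. Lin, ``Asymptotic optimality of maximum pressure policies in stochastic processing networks,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008.
\bibitem{Xie} R. Xie, Z. Scully, R. Righter, and I. Grosof, ``Optimal scheduling in generalized switch in heavy traffic,'' arXiv:2609.17735, 2026.
\bibitem{BG} A. Budhiraja and A. P. Ghosh, ``Controlled stochastic networks in heavy traffic: Convergence of value functions,'' \emph{Ann. Appl. Probab.}, vol. 22, 2012.
\bibitem{AGHS} B. Ata, J. Guang, J. M. Harrison, and N. Si, ``Diffusion-based policies for dynamic control of stochastic processing networks,'' arXiv:2608.14289, 2026.
\bibitem{BIG} J. M. Harrison, ``The BIGSTEP approach to flow management in stochastic processing networks,'' in \emph{Stochastic Networks: Theory and Applications}. Oxford Univ. Press, 1996.
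\bibitem{Mag} C. Maglaras, ``Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality,'' \emph{Ann. Appl. Probab.}, vol. 10, 2000.
\bibitem{BK} D. Bampou and D. Kuhn, ``Scenario-free stochastic programming with polynomial decision rules,'' in \emph{Proc. IEEE CDC}, 2011.
\bibitem{BIP} D. Bertsimas, D. Iancu, and P. Parrilo, ``A hierarchy of near-optimal policies for multistage adaptive optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{KOS} A. Klivans, R. O'Donnell, and R. Servedio, ``Learning geometric concepts via Gaussian surface area,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, 2009.
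\bibitem{Kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Rio} E. Rio, ``Upper bounds for minimal distances in the central limit theorem,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 45, 2009.
\bibitem{vdG} S. van de Geer, ``Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes,'' \emph{Ann. Statist.}, vol. 23, 1995.
\bibitem{GHH} X. Guo, X. Huang, and Y. Huang, ``Finite-horizon optimality for continuous-time Markov decision processes with unbounded transition rates,'' \emph{Adv. Appl. Probab.}, vol. 47, 2015.
\bibitem{Mills} H. D. Mills, ``Marginal values of matrix games and linear programs,'' in \emph{Linear Inequalities and Related Systems}. Princeton Univ. Press, 1956.
\end{thebibliography}

\appendices
\section{Proofs supporting the coupling framework}
\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}
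(a) In the column for server $i$, the entry at its idle operation is the rate of that operation. In the column for class $b$, put $1$ on each operation of a path from $b$ to the exit. Cancel the work of this path at each server by a negative entry at the idle operation. These entries have absolute value at most $n\Delta$, and $BP$ is the identity.

(b) The inequality $x\le2n\xb$ follows from the definition of $\xb$. For each non-idle operation choose a mode containing it. If the operation consumes a class with $\lambda_b>0$, choose a mode that starts there. Split each arrival stream equally among the chosen modes that start at its class. The resulting flow is at least $1/(n\Delta)$ on each non-idle operation, and loads each server by at most $n^2\Delta$.

Mix this flow, with weight $\varepsilon/(2n^2\Delta)$, into a flow of load $1-\varepsilon$. Every server remains idle at least a fraction $\varepsilon/2$ of the time. We obtain a static flow whose entries are all at least $\varepsilon/(2n^3\Delta^2)$. Hence $\xb_a\ge\varepsilon/(4n^4\Delta^2)\ge\varepsilon/\Lambda^4$.

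(c) Assign modes at random according to a flow of load $1-\varepsilon$, and use processor sharing. The network has product form, and a server of load $\rho_i$ holds $\rho_i/(1-\rho_i)$ jobs on average~\cite{Kelly}. Thus $J^*\le n/\varepsilon$.

For the lower bound, linear programming duality gives server prices $p_i\ge0$, summing to one, with the following property. Give operation $a$ at server $i$ the length $p_im_a$, and let $w_b\le n\Delta$ be the distance from $b$ to the exit. Then $\sum_b\lambda_bw_b=1-\varepsilon$.

Server $i$ reduces $Z=\sum_bw_bQ_b$ at mean rate at most $p_i$. Hence $Z$ has drift at least $-\varepsilon$ under every policy. Put $\sigma^2=\sum_b\lambda_bw_b^2$. By Cauchy--Schwarz, $\sigma^2\ge1/(4n)$.

For $0<\theta\le1/(n\Delta)$, the function $h(z)=\theta z+\exp(-\theta z)$ is convex, with $0\le h'(z)\le\theta^2z$. Use convexity for the service transitions, and $\exp(-u)-1+u\ge u^2/3$ on $[0,1]$ for the arrivals. The drift of $h(Z)$ is then at least
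\[
\theta^2\big(-\varepsilon Z+\tfrac13\sigma^2(1-\theta Z)\big).
\]
If $J(\pi)<\infty$, then $\E h(Z(t))/t\to0$ along some sequence $t\to\infty$. Averaging along it gives
\[
(\varepsilon+\theta\sigma^2/3)\,n\Delta\,J(\pi)\ge\sigma^2/3 .
\]
Letting $\theta\to0$ yields $J(\pi)\ge1/(12n^2\Delta\varepsilon)\ge1/(\varepsilon\Lambda^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:near}}\label{app:near}
Put $x=X/T'$, $r=Bx-\nu$ and $u=\Lambda^5|r|/\varepsilon$. Since $1/\rT\le\varepsilon\Lambda^4$, we have $u\le2\Lambda^9R$. Lemma~\ref{lem:static} gives $|(Pr)_a|\le\Lambda|r|\le u\xb_a$. Therefore
\[
x'=\frac{x-Pr+u\xb}{1+u}\in\X,\qquad x-\xb=(1+u)(x'-\xb)+Pr .
\]
It follows that $|x_a-\xb_a|\le(2n+1)(1+u)\xb_a$. It also follows that
\[
|x_g-\xb_g|\le(1+u)s_i+\Lambda^2|r|\le(1+u)(s_i+\varepsilon).
\]
Multiply both bounds by $T'$.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
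We use a theorem of Rio~\cite{Rio}. A sum of independent centered variables $Y_j$, with total variance $\sigma^2$, has squared $W_2$ distance $O(\sigma^{-2}\sum_j\E Y_j^4)$ from $N(0,\sigma^2)$. A Poisson variable $K$ of mean $\kappa\ge1$ is a sum of $\lceil\kappa\rceil$ independent Poisson variables of mean at most one. The quantile coupling attains the $W_2$ distance, so
\[
\|K-\kappa-\sqrt\kappa\,\zeta\|_2\le C
\]
for an absolute constant $C$. For $\kappa<1$ this bound is trivial.

Let $\tilde\Pi_g(t)=\Pi_g(t)-t$. The variable $I_g$ is a bounded stopping time for the filtration of $\Pi_g$ enlarged by all other sources of randomness. Hence
\[
\E\big(\tilde\Pi_g(I_g)-\tilde\Pi_g(\xb_gT')\big)^2=\E|I_g-\xb_gT'| .
\]
The right side is at most $T$. By Lemma~\ref{lem:near} it is also at most $H^3(s_i+\varepsilon)T$. So $r=W-\sqrt{T'}G\zeta$ satisfies
\[
\|r_b\|_2\le C,\qquad \|r_i\|_2\le\Lambda\rT\min\{1,H^{3/2}\sqrt{s_i+\varepsilon}\}.
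\]

We now bound the contributions to $\|e_a\|_2/(\xb_aT)$, where $e=Pr$. By~\eqref{eq:scales}, the class rows contribute at most $C\Lambda^{14}\varepsilon$. A server row $i$ contributes only if $a$ is its idle operation. There are two cases.

\emph{Case 1:} $s_i\le\omega$. The contribution is at most $\Lambda^9H^{3/2}\sqrt{\omega+\varepsilon}$.

\emph{Case 2:} $\varepsilon/z_i\le\omega$. Then $\xb_a\rT\ge z_i\rT/(2n)\ge1/(\Lambda^5\omega)$, so the contribution is at most $\Lambda^6\omega$.

By~\eqref{eq:heavy}, the total is at most $H^{-8}$ in both cases. The processes $\Pi_g$ are fresh in each period, so the argument also applies conditionally on the past.\qed

\section{Proof supporting Theorem~\ref{th:poly}}\label{app:bench}
Here and in Appendix~\ref{app:run} we use Bernstein's inequality~\cite{vdG}. If a martingale $Y$ starts at zero, has jumps of size at most one, and has predictable variation at most $\sigma^2$, then
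\begin{equation}\label{eq:bern}
\Prob(\sup Y\ge t)\le\exp\big(-t^2/(2\sigma^2+2t)\big).
\end{equation}
We prove Lemma~\ref{lem:bench} in three steps. Put $T_0=\gamma^4T\ge T/2$.

\smallskip\noindent\emph{Step 1: a finite-horizon benchmark.}
Relax the model by dropping assignments, so that any operation whose class is nonempty may be served. Starting from the empty state, minimize the expectation of
\[
\Sigma=\sum_{k=0}^{H-1}|Q(kT_0)| .
\]
This Markov decision process has bounded rates, finitely many extreme actions and linearly growing costs. Its value function $V(t,Q)$ therefore solves the optimality equation between the cost epochs, and an optimal Markov policy exists~\cite{GHH}. We run that policy.

A controller starting from the empty state can imitate any policy $\pi$ from any time $t_0$ onward. It samples the history of $\pi$ up to $t_0$ and represents the jobs then present by dummies. Hence $\E\Sigma\le\sum_k\E_\pi|Q(t_0+kT_0)|$. Averaging over $t_0\in[0,t]$, letting $t\to\infty$, and minimizing over $\pi$ gives
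\begin{equation}\label{eq:mean}
\E\Sigma\le HJ^* .
\end{equation}

Adding one job cannot decrease $V$, because the smaller system can use a dummy in its place. It increases $V$ by at most $H$, because the job can be ignored. So every transition changes $V$ by at most $H$. By the optimality equation, the cost already incurred plus $V(t,Q(t))$ is a compensated jump martingale running from $\E\Sigma$ to $\Sigma$. Its jumps are at most $H$ and occur at rate at most $2n$. Its predictable variation is thus at most $2nH^3T_0$.

\smallskip\noindent\emph{Step 2: the variables.}
Apply Section~\ref{sec:coupling} with $T'=T_0$. Set $q^1=0$ and $y^1=0$. For $1\le k<H$, set
\[
q^{k+1}=\frac{Q(kT_0)}{\gamma\sqrt{T_0}},\qquad y^{k+1}=\frac{N^k-\xb T_0-e^k}{\gamma\sqrt{T_0}} .
\]
Property (a) holds because every period uses fresh randomness. Property (b) follows from~\eqref{eq:balance} and $Be^k=W^k-\sqrt{T_0}G\zeta^k$.

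\smallskip\noindent\emph{Step 3: the bounds.}
Let $Y=\sum_k|q^k|=\Sigma/(\gamma^3\rT)$. By~\eqref{eq:mean} and~\eqref{eq:scales},
\[
\E Y\le\gamma^{-3}Hj^*\le\Lambda H^{3/2}/2 .
\]
The martingale ending at $Y-\E Y$ has jumps at most one and variation at most $4nH^3$. Hence $\|Y\|_2\le\Lambda H^{3/2}$, which proves (c) for the $q^k_b$. For $t\ge\Lambda H^{3/2}$, \eqref{eq:bern} gives $\Prob(Y-\E Y\ge t)\le\exp(-t/H^{3/2})$. Thus
\begin{equation}\label{eq:tail}
\E(Y-2\Lambda H^{3/2})^+\le H^{3/2}\exp(-\Lambda).
\end{equation}

In each period, $|W|$ and $|S|$ have $L^2$ norm at most $\Lambda\rT$, and $|\nabla Q|\le\rT Y$. By~\eqref{eq:balance}, both $|BI-\nu T_0|$ and $|BN-\nu T_0|$ have $L^2$ norm at most $2\Lambda H^{3/2}\rT$. The first bound allows us to use Lemma~\ref{lem:noise}. The second, with Lemma~\ref{lem:near} applied to $X=N^k$, gives
\[
\|\tilde y^{k+1}_a\|_2\le\gamma^{-3}\big(3\Lambda^{12}H^{3/2}+H^{-8}\big)\le H^2 .
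\]
This completes (c).

Finally, $q^k\ge0$, and $N^k\ge0$ implies
\[
\tilde y^{k+1}_a\ge-\gamma-2|e^k_a|/(\xb_aT).
\]
Together with~\eqref{eq:tail}, this gives
\[
\E\varphi\le4nH^{-7}+H^{3/2}\exp(-\Lambda)\le H^{-5}
\]
for large $C_0$. Since $\E Y/H\le\gamma^{-3}j^*$, property (d) follows.\qed

\section{Proof of Theorem~\ref{th:run}}\label{app:run}
\noindent\emph{Step 1: admissibility.}
Suppose period $k$ starts without an alarm. By~\eqref{eq:scales}, $|(Pd^k)_a|\le\Lambda v\rT\le\xb_aT/\Lambda$. So~\eqref{eq:policy} gives $I^k\ge(\delta-4/\Lambda)\xb T\ge0$. Using~\eqref{eq:plan} and the definitions of $e$ and $S$,
\begin{equation}\label{eq:BI}
BI^k-\nu T=S^{k-1}-\rT(q^k-q^{k-1})+d^k .
\end{equation}
The right side vanishes in the server rows, so the efforts at each server sum to one.

Let a fraction $\theta$ of period $k$ have elapsed at time $t$. Write $U(t)$ for the remaining backlog, $S^k(t)$ for the running value of $S^k$, and $q(t)=(1-\theta)q^{k-1}+\theta q^k$. Induction on $k$, using~\eqref{eq:balance} and~\eqref{eq:BI}, gives
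\[
Q_b(t)=U_b(t)+\rT\big(\Lambda+q_b(t)\big)+(1-\theta)S^{k-1}_b+S^k_b(t).
\]
Up to and including the end of the frame, each $S$ term has absolute value at most $\Lambda\rT/4+1$, and $q_b(t)\ge-1$. Hence $Q_b(t)\ge n$, so every operation can have its own assigned job. Moreover,
\begin{equation}\label{eq:Qbound}
|Q(t)|\le|U(t)|+\rT\big(2n\Lambda+|q(t)|\big).
\end{equation}

Every frame ends within $H$ periods. Otherwise the last $\delta H$ values of $|q^k|$ would all exceed $\Lambda^2\sqrt H$, which would have raised alarm 1.

\smallskip\noindent\emph{Step 2: alarms are rare.}
All estimates in Steps 2 and 3 are conditional on the history at the start of the frame. For the analysis, let the Poisson clocks of an interrupted period run to its end, and draw independent normal vectors for all later periods. Then $\zeta^1,\dots,\zeta^{H-1}$ are independent standard normal vectors.

Alarm 1 requires $\varphi>1/\Lambda$. Since $\E\varphi\le\Lambda^6H^{-5}$, its probability is at most $H^{-4}$.

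Each $S^k_b$ has unit jumps and variation at most $(n+1)T$. By~\eqref{eq:bern}, alarm 2 has probability at most $2nH\exp(-\Lambda)$.

If period $k$ starts, then~\eqref{eq:BI} gives $|BI^k-\nu T|\le H^2\rT$. Lemma~\ref{lem:near} yields $I^k_a\le H^3\xb_aT$. Given the past, $N^k_a$ is Poisson with mean $I^k_a$. Chebyshev's inequality and Lemma~\ref{lem:noise} give
\begin{align*}
\Prob(|M^k_a|>\xb_aT/\Lambda)&\le\Lambda^2H^3/(\xb_aT)\le\Lambda^{14}H^3\varepsilon,\\
\Prob(|e^k_a|>\xb_aT/\Lambda)&\le\Lambda^2H^{-16}.
\end{align*}
Summing all these bounds, a frame has an alarm with probability at most $2H^{-4}$. Its duration $\tau$, measured in periods, therefore satisfies
\begin{equation}\label{eq:tau}
\E\tau\ge(1-3\delta)H,\qquad \Prob(\tau\ge H/2)\ge1/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the leftover.}
Let $q_{\rm end}$ be the value of $q(t)$ when the frame ends. We always have $|q_{\rm end}|\le3\Lambda H^{3/2}$. If there is no alarm, then $|q_{\rm end}|\le\Lambda^2\sqrt H$.

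If there is no alarm and $|q_{\rm end}|>H^{1/3}$, then~\eqref{eq:stop} shows that $|q^k|>H^{1/3}$ for all $(1-2\delta)H<k\le(1-\delta)H$. By Markov's inequality this has probability at most $F/(\delta H^{1/3})\le\Lambda^7H^{-1/3}$. Hence
\[
\E|q_{\rm end}|^2\le H^{2/3}+\Lambda^{11}H^{2/3}+18\Lambda^2/H .
\]
So $\xi=2n\Lambda+|q_{\rm end}|$ satisfies $\E\xi^2\le\Xi^2$, where $\Xi=\Lambda^6H^{1/3}$. Our choice of $H$ ensures that
\begin{equation}\label{eq:Xi}
vH/2\ge8\Xi,\qquad 5\Xi^2/v+1\le H .
\end{equation}

\smallskip\noindent\emph{Step 4: the cost of the backlog.}
Let $\rT\beta_l$ and $\rT\beta'_l$ be the total backlog at the start and end of frame $l$. Then $\beta_1=0$, and~\eqref{eq:Qbound} gives $\beta_{l+1}\le\beta'_l+\xi_l$. In units of $T^{3/2}$, the integral of $|U|$ over the frame is at most $(\beta_l^2-\beta_l'^2)/(2v)+1$.

Let $\E_l$ denote expectation given the history at the start of frame $l$. By~\eqref{eq:tau} and~\eqref{eq:Xi}, $\beta'_l\le(\beta_l-8\Xi)^+$ with conditional probability at least $1/2$. Therefore
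\begin{align*}
\E_l[\beta_l^2-\beta_l'^2]&\ge\tfrac12\beta_l\min\{\beta_l,8\Xi\}\ge4\Xi\beta_l-8\Xi^2,\\
\E_l[\beta_{l+1}^2-\beta_l'^2]&\le2\Xi\beta_l+\Xi^2 .
\end{align*}

Let $L$ be the number of frames begun before a fixed time $t$. The event $\{l\le L\}$ is known at the start of frame $l$. By~\eqref{eq:tau}, $L$ has geometric tails. Each $\xi_l$ is bounded, so the quantities
\[
\Gamma=\E\sum_{l\le L}(\beta_l^2-\beta_l'^2),\qquad \Gamma'=\E\sum_{l\le L}\beta_l
\]
are finite. The first conditional inequality gives $\Gamma\ge4\Xi\Gamma'-8\Xi^2\E L$. Since $\beta_1=0$, the second gives $\Gamma\le2\Xi\Gamma'+\Xi^2\E L$. Together they imply $\Gamma\le10\Xi^2\E L$. By~\eqref{eq:Xi}, the expected backlog cost of these frames is at most $T^{3/2}H\,\E L$.

\smallskip\noindent\emph{Step 5: the total cost.}
The remaining terms of~\eqref{eq:Qbound} cost at most $T^{3/2}H(2n\Lambda+F)$ per frame in conditional expectation. Hence
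\[
\E\int_0^t|Q(s)|\,ds\le T^{3/2}H\,(F+2n\Lambda+1)\,\E L .
\]
The $L$ frames end by time $t+HT$, so~\eqref{eq:tau} gives $(1-3\delta)HT\,\E L\le t+HT$. Divide by $t$ and let $t\to\infty$.\qed

\section{Proof of Proposition~\ref{pro:scope}}\label{app:scope}
(a) If each class has one operation, flow conservation on the acyclic graph determines $x$. If server $i$ has a single rate $\mu$, it has a single group, and that group has flow $\mu$ in every static flow. In both cases every $s_i$ is zero.

(b) Fix an arrival vector with the given ratios. Let $\mathcal F$ be the polytope of flows on the non-idle operations that carry it, ignoring capacities. The load is
\[
\rho(m)=\min_{x\in\mathcal F}\ \max_{p}\ \sum_ip_i\sum_{a\text{ at }i}m_ax_a,
\]
where $p$ ranges over probability vectors. This is the value of a matrix game. It is Lipschitz in $m$, and hence differentiable almost everywhere. Fix a point of differentiability.

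By Mills's theorem~\cite{Mills}, the one-sided derivative in a direction $h$ is
\[
\min_x\ \max_p\ \sum_ip_i\sum_{a\text{ at }i}h_ax_a,
\]
with $x$ and $p$ restricted to optimal strategies. The derivatives in directions $h$ and $-h$ must sum to zero.

Call $i$ a bottleneck if it has load $\rho(m)$ under every optimal $x$. Take $h=m$ on the operations of such a server and $h=0$ elsewhere. We find that $\max p_i=\min p_i$ over optimal $p$. This common value is positive by strict complementarity in linear programming. Next take $h$ to be the unit vector of an operation $a$ at $i$. We find that $p_i\min x_a=p_i\max x_a$ over optimal $x$.

So at capacity, all static flows agree on every operation of a bottleneck server. As $\varepsilon\to0$, every limit of static flows is a static flow at capacity. By compactness, $s_i\to0$ for each bottleneck.

Any other server has positive idleness in some static flow at capacity. Scaling down the non-idle part of that flow only increases its idleness. Thus $z_i$ stays bounded away from zero, and $\varepsilon/z_i\to0$. Hence $\omega\to0$.\qed

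\end{document}
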